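# Random Walks and Volume Computation in Smooth Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kannan and Nolte suggested that smoothing a convex set might speed up the random walks used to compute its volume. We confirm this for sets in near-isotropic position.

Let $K\subset\mathbf R^n$ be a near-isotropic convex body that is a union of balls of radius $\rho$. We prove that its ratio of surface area to volume is $O^*(n^{2/3}\rho^{-1/3})$. As a consequence, $K$ can be sampled from a warm start with $O^*(n^{4/3}\rho^{-2/3})$ membership queries, and its volume can be estimated to relative error $\epsilon$ with $O^*(n^{7/3}\rho^{-2/3}\epsilon^{-2})$ queries. For constant $\rho$ the earlier bounds were of order $n^2$ and $n^3$. For $1/n\le\rho\le\sqrt n$ the sampling exponents are best possible for the ball walk.

For a near-isotropic body that is not smooth, gradually removing an artificial smoothing yields the volume with $O^*(n^{5/2}\epsilon^{-2})$ evaluations of the distance to the body.

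## 1. Introduction

In this paper we study how a bound on the curvature of a convex body affects the cost of sampling from it and of computing its volume.

A local random walk proposes a point near the current one and asks a membership oracle whether it is feasible. Its steps must be short enough that a constant fraction of the proposals succeed. This fraction is called the local conductance. For general bodies the resulting step length leads to about $n^2$ queries per sample and $n^3$ queries for the volume.

Kannan and Nolte [10] introduced smooth convex sets to analyse local search for optimization. They remarked that their smoothing improves the local conductance, and left open what this implies for sampling and volume. The obvious use of smoothness fails. At a rounded corner of radius $\rho$, the steps have to be as short as in a ball of radius $\rho$. We show that such corners carry very little of the volume, so that much longer steps can be used.

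Call a body or a density *near-isotropic* if its centroid is $0$ and its covariance matrix lies between $I/4$ and $4I$. Call a convex body *$\rho$-smooth* if it is a union of balls of radius $\rho$. The $O^*$ notation hides factors that are polylogarithmic in the parameters. For near-isotropic $\rho$-smooth bodies we obtain the following.

- The ratio of surface area to volume is $O^*(n^{2/3}\rho^{-1/3})$ (Theorem 1).
- From a warm start, a sample costs $O^*(n^{4/3}\rho^{-2/3})$ membership queries (Theorem 2).
- The ordinary ball walk attains this bound at constant accuracy. For $1/n\le\rho\le\sqrt n$, no Metropolis walk with rotation invariant steps has better exponents (Theorem 3).
- The volume costs $O^*(n^{7/3}\rho^{-2/3}\epsilon^{-2})$ membership queries, with no warm start (Theorem 5).

There is thus a polynomial gain whenever the curvature is at most $n^{1-c}$ for a fixed $c>0$.

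The method has two further applications. A near-isotropic log-concave density whose logarithm has an $L$-Lipschitz gradient, $1\le L\le n^2$, can be sampled from a warm start with $O^*(n\sqrt L)$ function values (Theorem 4). The volume of an arbitrary near-isotropic body $K$ can be computed with $O^*(n^{5/2}\epsilon^{-2})$ evaluations of the distance to $K$ (Theorem 6). This distance is the number that decides membership in the smoothed sets $K+\rho B$, where $B$ is the unit ball.

All upper bounds come from one inequality. It compares smoothing by distance with smoothing by convolution, the kind used in [10].

## 2. Comparison

The relation between local conductance and surface area is due to Kannan, Lovász and Simonovits [9]. They bound the ratio of surface area to volume by $n/r$, where $r$ is the inradius. With Klartag's isoperimetric bound [11], this gives $O^*(n^2/r^2)$ queries per sample from a warm start in a near-isotropic body. Bounds of the same order are known for In-and-Out [14] and for hit-and-run [13, 21]. Cousins and Vempala [7] compute the volume of such a body with $O^*(n^3/r^2)$ queries at constant accuracy.

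Smoothness only guarantees $r=\Omega(\max\{1,\rho\})$. Our bounds are smaller than the resulting ones by a power of $n$ throughout the range $n^{-1+c}\le\rho\le n^{1/2-c}$. At $\rho=1$ the gain is $n^{2/3}$.

Dieker and Vempala [8] assume bounded curvature to sample the boundary by stochastic billiards. Their mixing bound has a factor $n^2$, in addition to factors for curvature and diameter. Vempala [20] proved a nearly quadratic lower bound for sampling general convex bodies with membership queries. Our lower bound concerns only a class of walks.

For strongly log-concave densities with condition number $\kappa$, the Metropolis walk is known to use $O^*(n\kappa)$ function values [1]. Theorem 4 has a square root dependence on the smoothness, but it assumes near-isotropy.

The densities $\exp(-\mathrm{dist}(x,K)^2/2t^2)$ of Section 6 were used for sampling and volume by Brosse et al. [5], with $t$ so small that they approximate $K$. We do most of the sampling at large $t$. A distance oracle is stronger than a membership oracle, so Theorem 6 does not improve [7] in the membership model.

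Several tools are taken from earlier work. The walk in Section 4 is the proximal sampler [16, 6, 14]. The annealing scheme follows [18, 7]. Lemma 1 is the Gaussian shift argument known from the proof of the dual Sudakov inequality [15]. The results for near-isotropic position use a theorem of Bizeul and Klartag [2].

## 3. Smoothness

Throughout, $n\ge2$, $0<\epsilon\le1/2$, and $g$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants. We write $d_K(x)$ for the distance from $x$ to $K$. We count oracle calls and assume exact real arithmetic.

For $u\ge0$ let $K_u=K+uB$ and $K_{-u}=\{x:x+uB\subset K\}$.

**Definition 1** *A convex body $K$ is $(\rho,r)$-smooth if $K\subset K_{-\rho}+rB$. It is $\rho$-smooth if this holds with $r=\rho$.*

The cap condition of [10], with parameters $\lambda<r$, implies $((r-\lambda)/2,r)$-smoothness, since each cap contains a ball of that radius.

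If $0$ is interior to $K$, let $\|x\|_K=\inf\{a>0:x\in aK\}$ and
$$\ell(K)=E\|g\|_K.$$
A supporting halfspace at distance $h$ from $0$ forces $\ell(K)\ge1/(h\sqrt{2\pi})$. Hence
$$B/(3\ell(K))\subset K.\tag{1}$$

The Poincaré constant $C_P$ of a distribution is the least number with $\mathrm{Var}\,\varphi\le C_P\,E|\nabla\varphi|^2$ for all smooth $\varphi$. We use Prékopa's theorem [19] that marginals of log-concave functions are log-concave, and the following results.

**(F1)** A log-concave distribution $\pi$ with covariance $\Sigma$ has $C_P\le C\|\Sigma\|\log n$. If $A_1,A_2$ are at distance at least $u$, the complement of their union has measure at least
$$c\min\{1,u/\sqrt{\|\Sigma\|\log n}\}\cdot\min_i\pi(A_i)$$
(Klartag [11]). If the density is $e^{-s|x|^2/2}$ times a log-concave function, then $C_P\le1/s$ by the Brascamp–Lieb inequality.

**(F2)** A convex body with centroid $0$ and covariance at least $cI$ has $\ell(K)\le C\log^Cn$. Bizeul and Klartag [2] prove this for covariance $I$. The stated form follows because $E\|Ag\|_K\le\|A\|\,\ell(K)$ for every matrix $A$.

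For $s\ge0$ write $W_s(A)=\int_Ae^{-s|x|^2/2}dx$. The following theorem is the geometric basis of the paper.

**Theorem 1** *Let $K$ be $(\rho,r)$-smooth, with $\rho B\subset K$ and $\ell(K)\le\ell$. For all $s,u\ge0$,*
$$W_s(K_u)\le e^{Su}\,W_s(K),\qquad S=\frac{2+12(n\ell r)^{2/3}}{\rho}.\tag{2}$$
*If $K$ is $\rho$-smooth, then (2) holds with*
$$S=S_0:=14\,(n^2\ell^2/\rho)^{1/3},$$
*and in particular $\mathrm{vol}_{n-1}(\partial K)\le S_0\,\mathrm{vol}(K)$. Every near-isotropic $\rho$-smooth body satisfies the assumptions with $S_0=O^*(n^{2/3}\rho^{-1/3})$.*

We need two lemmas.

**Lemma 1** *Let $Q$ be convex with $0$ in its interior and $\ell(Q)\le\ell$. Let $t>0$ and $\eta=4t\ell$. For every $v\in\mathbf R^n$,*
$$P(v+tg\in\eta Q)\ge\tfrac12e^{-|v|^2/2t^2}.$$

**Proof:** The set $Q'=Q\cap(-Q)$ has $\ell(Q')\le2\ell$. Markov's inequality gives $P(tg\in\eta Q')\ge1/2$. Since $Q'$ is symmetric,
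$$P(v+tg\in\eta Q')=e^{-|v|^2/2t^2}\,E\big[\mathbf 1_{\eta Q'}(tg)\cosh(v\cdot g/t)\big],$$
and $\cosh\ge1$. □

**Lemma 2** *Let $K$ be any convex body with $0$ in its interior and $\ell(K)\le\ell$. For $s\ge0$ and $t>0$,*
$$\int e^{-d_K(x)^2/2t^2-s|x|^2/2}\,dx\le2e^{4nt\ell}\,W_s(K).$$

**Proof:** Write $x=y+v$ with $y\in K$ and $|v|=d_K(x)$. Since $y+\eta K\subset(1+\eta)K$, Lemma 1 gives
$$e^{-d_K(x)^2/2t^2}\le2\,P\big(x+tg\in(1+\eta)K\big).\tag{3}$$
Integrate (3) against $e^{-s|x|^2/2}$. For $s=0$ the right side becomes $2\,\mathrm{vol}((1+\eta)K)$. For $s>0$, adding $tg$ only increases the variance of a centered spherical Gaussian. This cannot increase the probability of a convex set containing $0$.

In both cases the integral is at most $2W_s((1+\eta)K)\le2(1+\eta)^nW_s(K)$. □

**Proof of Theorem 1:** Let $K'=K_{-\rho/2}$. From $\rho B\subset K$ we get $K/2\subset K'$, so $\ell(K')\le2\ell$. Every point of $K$ is within distance $r$ of $K'$. Lemma 2 applied to $K'$ gives
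$$W_s(K)\le2\exp\Big(\frac{r^2}{2t^2}+8nt\ell\Big)W_s(K').$$
For $t^3=r^2/(8n\ell)$ the exponent is $6(n\ell r)^{2/3}$.

The set $\{(x,u):x\in K_u\}$ is convex, so $u\mapsto\log W_s(K_u)$ is concave. Its slope on $[0,\infty)$ is at most its mean slope on $[-\rho/2,0]$. This proves (2).

Now let $r=\rho$. If $n\ell\rho\ge1$, then $S\le S_0$. Otherwise we use $K_u\subset(1+3\ell u)K$, which follows from (1). It gives (2) with $3n\ell\le S_0$ in place of $S$. The surface bound follows by taking $s=0$ and letting $u\to0$.

By (F2), it remains to show that the centroid of a $\rho$-smooth body lies in $K_{-\rho}$. Let $H$ be a supporting hyperplane of $K_{-\rho}$. A point of $K$ beyond $H$ lies in a ball contained in $K$ whose center is not beyond $H$. Its mirror image in $H$ lies in the same ball. So the centroid is not beyond $H$, for any such $H$. □

## 4. Sampling with a membership oracle

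A distribution is *$M$-warm* for $\pi$ if it is at most $M\pi$. Sampling errors are measured in total variation.

**Theorem 2** *Let $K$ be $\rho$-smooth, with $\rho B\subset K$, $\ell(K)\le\ell$ and covariance $\Sigma$. From an $M$-warm start, a point within $\epsilon$ of uniform can be generated with an expected number of $O^*(MS_0^2\|\Sigma\|)$ membership queries. If $K$ is near-isotropic, this is $O^*(Mn^{4/3}\rho^{-2/3})$.*

The *ideal step* for a density $\pi$ goes from $x$ to $y=x+\tau g$. It then draws the next point from the density proportional to $\pi(z)e^{-|z-y|^2/2\tau^2}$. It preserves $\pi$, and therefore also warmness. We use the following result [6, 14, 12].

**(F3)** For log-concave $\pi$, an ideal step multiplies the $\chi^2$-divergence from $\pi$ by at most $(1+\tau^2/C_P)^{-1}$.

We will need this step for two types of densities, each with a parameter $S$.

- *Type A:* $\pi\propto\mathbf 1_Ke^{-s|x|^2/2}$, where $W_s(K_u)\le e^{Su}W_s(K)$ for all $u\ge0$, and $S^2\ge ns$. A query tests membership in $K$.
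- *Type B:* $\pi\propto e^{-U}$, where $U$ is convex and continuously differentiable, and $E_\pi\exp(|\nabla U|^2/S^2)\le e$. A query evaluates $U$.

Figure 1 implements the step. The parameter $q\ge2$ controls the accuracy.

```
Procedure Step(x)
begin
   τ = 1/(4qS);  N = ⌈e^q⌉;  y = x + τg;
   Repeat at most N times, each time with a new Gaussian g'
      Type A:  b = 1 + sτ²;  z = y/b + τg'/√b;
               return z if z ∈ K;
      Type B:  z = y + τg';
               return z with probability min{1, exp(U(y) − U(z) − 1)};
   Give up and stop the walk;
end;
```
Figure 1. The procedure Step

**Lemma 3** *Suppose the law of $x$ is at most $M\pi$. Then Step makes $O(M)$ queries in expectation and gives up with probability $O(Me^{-q})$. It can be coupled with the ideal step so that it returns a different point with probability $O(Me^{-2q})$.*

**Proof:** It suffices to consider $x\sim\pi$.

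*Type A.* Completing the square shows that a returned point has exactly the ideal law. Put $w=y/b$, and let $a(w)$ be the probability that one trial succeeds. The density of $w$ is
$$\frac{b^{n/2}a(w)e^{-sb|w|^2/2}}{W_s(K)}\le\frac{2a(w)e^{-s|w|^2/2}}{W_s(K)},$$
because $ns\tau^2\le1$. So the expected number of trials is at most
$$J=\frac2{W_s(K)}\int\min\{1,Na(w)\}\,e^{-s|w|^2/2}\,dw.$$
Since $a(1-a)^N\le\min\{a,1/N\}$, the probability of giving up is at most $J/N$.

A separating hyperplane shows that $a(w)\le e^{-d_K(w)^2/2\tau^2}$. Hence
$$\min\{1,Na\}\le(Na)^{1/q}\le Ce^{-d_K(w)^2/2q\tau^2}.$$
Let $\xi\ge0$ be random with $P(\xi\ge u)=e^{-u^2/2}$. Then
$$J\le C\,E\,W_s(K_{\tau\sqrt q\,\xi})/W_s(K)\le C\,Ee^{\xi}=O(1).$$

*Type B.* We first bound the probability of the event $\mathcal E=\{U(y)-U(x)>1\}$. Let $\varphi(u)=U(x+ug)-U(x)$. On $\mathcal E$ this function reaches $1$ before time $\tau$, so
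$$\mathbf 1_{\mathcal E}\le2\int_0^\tau\mathbf 1[\varphi(u)\le1]\,\Big(\varphi'(u)-\frac1{2\tau}\Big)_+du.$$
Where $\varphi(u)\le1$ we have $\pi(x)\le e\,\pi(x+ug)$. For fixed $u$ and $g$, change variables from $x$ to $x+ug$. With $X=\nabla U(x)\cdot g/S$ this gives
$$P(\mathcal E)\le2e\,E\big(\tau\nabla U(x)\cdot g-\tfrac12\big)_+=\frac e{2q}E(X-2q)_+.$$
Now $Ee^X=E\exp(|\nabla U|^2/2S^2)\le\sqrt e$, and $v_+\le e^{v-1}$ for all real $v$. Thus $P(\mathcal E)\le e^{-2q}$.

Given $y$, a returned point has density proportional to $\min\{e^{-U(z)},e^{1-U(y)}\}e^{-|z-y|^2/2\tau^2}$. The ideal law is the conditional law of $x$ given $y$. So the two are within $P(\mathcal E\mid y)$ of each other, which proves the coupling claim.

Let $p$ be the density of $y$. A trial succeeds with probability
$$a(y)\ge\frac{p(y)}{e\,\pi(y)}\big(1-P(\mathcal E\mid y)\big).$$
The integral of $p/a$ over the set where $P(\mathcal E\mid y)\le1/2$ is therefore at most $2e$. The other values of $y$ have total probability at most $2e^{-2q}$. Since there are at most $N$ trials and $(1-a)^N\le1/(Na)$, the remaining claims follow. □

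**Proof of Theorem 2:** By Theorem 1 the uniform density is of type A, with $s=0$ and $S=S_0$. By (F1) and (F3),
$$T=O\big((1+C_P/\tau^2)\log(M/\epsilon)\big)=O^*(S_0^2\|\Sigma\|)$$
ideal steps give error at most $\epsilon/2$. Here $S_0^2\|\Sigma\|\ge c$, because the surface area exceeds the largest section orthogonal to any given direction.

Choose $q$ of logarithmic size with $e^q\ge CMT^2/\epsilon$. By Lemma 3, the walk agrees with the ideal walk except with probability $\epsilon/2$, and it makes $O(MT)$ expected queries while they agree. Queries made after it has returned a different point contribute $O(MTe^{-2q}\cdot TN)=O(1)$ to the expectation. □

### 4.1. The ball walk

The ball walk proposes a uniform point of $x+\delta B$ and moves there if that point is in $K$. The lazy version does nothing in each step with probability $1/2$.

**Theorem 3** *(a) Under the assumptions of Theorem 2, the lazy ball walk with $\delta=\epsilon\sqrt n/(40MS_0)$ is within $\epsilon$ of uniform after $O^*(M^2\epsilon^{-2}S_0^2\|\Sigma\|)$ steps.*

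*(b) For $1/n\le\rho\le\sqrt n$, the body $K=[-1,1]^n+\rho B$ is near-isotropic and $\rho$-smooth. Its ratio of surface area to volume is at least $cn^{2/3}\rho^{-1/3}$. Consider a walk that draws $z$ from a fixed rotation invariant distribution and moves from $x$ to $x+z$ if $x+z\in K$. From some $2$-warm start, it has error at least $1/4$ during its first $cn^{4/3}\rho^{-2/3}$ steps.*

**Proof:** Let $\mu$ be the uniform distribution on $K$, and $\nu$ the outer unit normal.

(a) We follow the conductance argument of [17, 9]. The points that leave $K$ under a shift by $z$ have volume at most $\int_{\partial K}(z\cdot\nu)_+$. So the mean rejection probability is at most $S_0\delta/(2\sqrt n)$.

Let $K'$ consist of the points of $K$ with acceptance probability at least $0.9$. It is convex by Prékopa's theorem. With $a=\epsilon/(2M)$, Markov's inequality gives $\mu(K\setminus K')\le a/4$. In particular, the covariance of $K'$ is at most $2\Sigma$.

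Let $a<\mu(A)\le1/2$. Let $A_1\subset K'\cap A$ and $A_2\subset K'\setminus A$ consist of the points from which a non-lazy step crosses between $A$ and $K\setminus A$ with probability below $0.3$. A proposal lands in $A$ with probability above $0.6$ from $A_1$, and below $0.3$ from $A_2$. The proposal distributions at $x$ and $x'$ differ by at most $|x-x'|\sqrt n/\delta$. So $A_1$ and $A_2$ are at distance at least $0.3\,\delta/\sqrt n$.

The flow out of $A$ is at least $c\,\mu(K'\setminus(A_1\cup A_2))$. If some $\mu(A_i)<\mu(A)/4$, this is at least $c\,\mu(A)$. Otherwise we apply (F1) in $K'$. In both cases the flow is at least $\Phi\,\mu(A)$, where
$$\Phi=c\min\{1,\delta/\sqrt{n\|\Sigma\|\log n}\}.$$
By [17], the error after $T$ steps is at most $Ma+M(1-\Phi^2/2)^T$. This proves (a).

(b) By symmetry, the covariance is a multiple of $I$. The density of $x_1$ is constant and maximal on $[-1,1]$, hence at most $1/2$. Also $K\subset2\sqrt nB$. So the multiple lies in $[1/3,4]$.

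Let $\sigma$ be the ratio of surface area to volume. Steiner's formula reads
$$\mathrm{vol}(K)=\sum_ja_j,\qquad a_j=\binom nj2^{n-j}\omega_j\rho^j,$$
where $\omega_j$ is the volume of the $j$-dimensional unit ball. Differentiating in $\rho$ gives $\rho\sigma=\sum ja_j/\sum a_j$. We have $a_1/a_0=n\rho\ge1$ and
$$a_{j+1}/a_j\ge\frac{(n-j)\rho}{2(j+1)^{3/2}}.$$
Thus the $a_j$ are nondecreasing up to the index $\max\{1,\lfloor(n\rho/4)^{2/3}\rfloor\}$. It follows that $\rho\sigma\ge c(n\rho)^{2/3}$.

The function $u\mapsto\mu(K\cap(K+uz))$ is log-concave. Its right derivative at $0$ is $-h(z)$, where
$$h(z)=\frac1{2\,\mathrm{vol}(K)}\int_{\partial K}|\nu\cdot z|.$$
So in the stationary walk a step $z$ is accepted with probability at most $e^{-h(z)}\le h(z)^{-2}$.

By the inequalities of Khintchine and Jensen, the average of $|\nu\cdot z|$ over sign changes of $\nu$ is at least $2^{-1/2}\sum_i\nu_i^2|z_i|$. The symmetries of $K$ then give $h(z)\ge c\sigma|z|_1/n$.

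For a uniformly random direction, $|z|^2/|z|_1^2$ is at most $1$, and it is at most $C/n$ except with probability $e^{-cn}$. So a stationary step has mean squared length at most $Cn/\sigma^2$. By symmetry, its first coordinate has mean square at most $C/\sigma^2$.

The walk is reversible, and $1-\lambda^T\le T(1-\lambda)$ for $\lambda\in[-1,1]$. By the spectral theorem, the change of $x_1$ over $T$ stationary steps has mean square at most $CT/\sigma^2$.

Start uniformly in $K\cap\{x_1>0\}$. With probability at least $0.9$ the start has $x_1\ge0.1$. Hence the probability of $x_1<0$ after $T$ steps is at most $0.1+CT/\sigma^2$. For $T\le c\sigma^2$ this is at most $1/4$, whereas $\mu(x_1<0)=1/2$. □

### 4.2. Application example: smooth densities

For a density proportional to $e^{-U}$, the Fisher information $E|\nabla U|^2$ plays the role of the squared ratio of surface area to volume. If $\nabla U$ is $L$-Lipschitz, the usual bound on it is $nL$.

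**Theorem 4** *Let $\pi\propto e^{-U}$ be near-isotropic, where $U$ is convex, $\nabla U$ is $L$-Lipschitz and $1\le L\le n^2$. Then $E_\pi|\nabla U|^2=O^*(n\sqrt L)$. From an $M$-warm start, $\pi$ can be sampled within $\epsilon$ with an expected number of $O^*(Mn\sqrt L)$ evaluations of $U$.*

**Proof:** Normalize $\min U=0$. Let $Q=\{U\le2n\}$ and $\ell=\ell(Q)$. We first show that $\ell=O^*(1)$.

We use two standard facts about a log-concave density with centroid $0$ [4, Sections 2.2 and 2.5]. The first is Fradelizi's inequality $U(0)\le n$. The second is that Ball's body
$$K_\pi=\Big\{x:(n+1)\int_0^\infty u^n\pi(ux)\,du\ge\pi(0)\Big\}$$
is convex, has centroid $0$, and has covariance within constant factors of that of $\pi$.

Let $x\notin Q$. Then $\pi(ux)\le e^{-nu}\pi(0)$ for $u\ge1$, and $\pi(ux)\le e^n\pi(0)$ for all $u$. So
$$(n+1)\int_0^\infty u^n\pi(ux)\,du\le(e^n+2)\,\pi(0)<3^{n+1}\pi(0),$$
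which means $3x\notin K_\pi$. Thus $K_\pi\subset3Q$, and (F2) bounds $\ell$.

Put $t=\sqrt{2/L}$ and $\eta=4t\ell$. Given $x$, let $v=\nabla U(x)/L$ and $y=x-v$. The Lipschitz condition gives
$$U(y)+\frac{|v|^2}{2t^2}\le U(x)-\frac{|\nabla U(x)|^2}{4L}.$$
If $v+tg\in\eta Q$, convexity gives $U\big(\frac{x+tg}{1+\eta}\big)\le U(y)+2n\eta$. By Lemma 1,
$$\exp\Big(-U(x)+\frac{|\nabla U(x)|^2}{4L}\Big)\le2e^{2n\eta}\,E\exp\Big(-U\Big(\frac{x+tg}{1+\eta}\Big)\Big).$$
Integrating over $x$, we obtain
$$E_\pi\exp(|\nabla U|^2/4L)\le2e^{3n\eta}\le e^k,\qquad k=1+17n\ell/\sqrt L.$$
By Jensen's inequality, $\pi$ is of type B with $S^2=4Lk=O^*(n\sqrt L)$, and $E_\pi|\nabla U|^2\le S^2$. The sampling bound follows as in the proof of Theorem 2. □

The example $U(x)=\frac L2\sum_i(|x_i|-1)_+^2$ has Fisher information of order $n\sqrt L$. So the first bound is sharp up to logarithms.

## 5. The volume of a smooth set

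**Theorem 5** *Let $K$ be $\rho$-smooth, with $\rho B\subset K$ and $\ell(K)\le\ell$. Suppose the mean of $|x|^2$ over $K$ is at most $R^2$. Given $\rho,\ell,R$, one can estimate $\mathrm{vol}(K)$ to relative error $\epsilon$, with probability at least $3/4$, using*
$$O^*\big(R^2(n^2\ell^2/\rho)^{2/3}\epsilon^{-2}\big)$$
*membership queries. If $K$ is near-isotropic, this is $O^*(n^{7/3}\rho^{-2/3}\epsilon^{-2})$.*

We state the annealing argument in a form that also serves the next section.

A *block* is a family of unnormalized densities $fe^{-\theta\psi}$, where $\theta$ moves from some $\theta_0$ to $\theta_0/2$ or to $2\theta_0$. It has *length* $m\ge1$ if $\theta^2\mathrm{Var}_\theta\psi\le m^2$ for all $\theta\in[\theta_0/4,4\theta_0]$. It has *cost* $\kappa\ge1$ if each of its densities is of type A or B with $S^2C_P\le\kappa$.

**Lemma 4** *Consider $D=O^*(1)$ blocks with lengths $m_j$ and costs $\kappa_j$, each starting where the previous one ends. Let $q$ be a sufficiently large multiple of $\log(nD\max m_j\max\kappa_j/\epsilon)$. Suppose the first density can be sampled within $e^{-q}$ without queries.*

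*Then the ratio of the last normalizing constant to the first can be estimated within a factor $e^{\pm\epsilon/4}$, with probability $0.9$, using*
$$O^*\Big(\epsilon^{-2}\max_{i\le j}\,m_j\,m_i\,\kappa_i\Big)$$
*queries. The same bound pays for $O(\epsilon^{-2})$ points whose joint law is within $0.01$ of that of independent samples from the last density.*

**Proof:** Divide a block of length $m$ into $O(qm)$ equal steps $\Delta$ with $(q+1)|\Delta|\le\theta_0/(4m)$. Let $\pi_0,\dots,\pi_J$ be the resulting probability densities over all blocks, and let $w_i=\pi_{i+1}/\pi_i$.

If $\Lambda(\theta)$ is the logarithm of the normalizing constant, then $\Lambda''=\mathrm{Var}_\theta\psi$. For $p=\pm q$ and some $\zeta\in[\theta_0/4,4\theta_0]$,
$$\log E_{\pi_i}w_i^p=\Lambda(\theta+p\Delta)-p\Lambda(\theta+\Delta)+(p-1)\Lambda(\theta)=\tfrac12p(p-1)\Delta^2\Lambda''(\zeta)\le\tfrac12.$$
Hence $|\log w_i|\le1$ except with $\pi_i$-probability $O(e^{-q})$.

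A *run* starts with a sample $X_0$. It obtains $X_{i+1}$ from $X_i$ by $O(q^3\kappa)$ steps for $\pi_{i+1}$, where $\kappa$ is the cost of the current block. We first analyse ideal steps. By (F3) they contract the distance from $\pi_{i+1}$ in $L^2$ by a factor $e^{-q}$.

Let $0\le\varphi\le1$. After removing mass $O(e^{-q})$, the measure $\varphi\pi_i$ is at most $e\,\pi_{i+1}$. So these steps carry it to within $O(e^{-q})$ of $(\int\varphi\pi_i)\,\pi_{i+1}$. By induction, $X_i$ is within $O(Je^{-q})$ of $\pi_i$. Likewise, functions of $X_i$ and of $X_{i'}$, $i\ne i'$, that are bounded by constants have covariance $O(Je^{-q})$.

For a block with $J_j$ steps, make $N_j=\lceil CJ_jD^3/\epsilon^2\rceil$ independent runs from $\pi_0$ to the end of the block. Estimate each ratio of consecutive normalizing constants in the block by the sample mean of the ratio of the unnormalized densities.

Let $\xi_i=(w_i-1)\mathbf 1[w_i\le e]$. Then $|\xi_i|\le2$ and $|E_{\pi_i}\xi_i|=O(e^{-q})$. Let $\bar\xi_i$ be its sample mean. Except with probability $O(N_jJ^2e^{-q})$, no sample has $w_i>e$. In that case the estimate for the block is the true ratio times $\prod_i(1+\bar\xi_i)$.

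Both $E(\sum_i\bar\xi_i)^2$ and $E\sum_i\bar\xi_i^2$ are at most $4J_j/N_j+O(J^3e^{-q})$. By Markov's inequality, $|\sum_i\bar\xi_i|$ and $\sum_i\bar\xi_i^2$ are both at most $\epsilon/(8D)$, except with probability $0.01/D$. Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, the required accuracy follows by summing over the blocks.

Finally, replace the ideal steps by the procedure Step. By the choice of $q$, all walks start from $e$-warm measures after discarding events of total probability at most $0.005$. By Lemma 3 they agree with the ideal walks except with a further probability $0.005$. Until a discarded event or a disagreement occurs, the expected number of queries is
$$O^*\Big(\sum_jN_j\sum_{i\le j}m_i\kappa_i\Big).$$
We abort if a large constant multiple of this is exceeded. The last claim follows in the same way from $O(\epsilon^{-2})$ further complete runs. □

**Proof of Theorem 5:** Since $\rho B\subset K$, we may assume $\ell\le\sqrt n/\rho$. Then $S_0^2\ge196\,n\ell^2$.

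We use the densities $\mathbf 1_Ke^{-s|x|^2/2}$, starting at $s_0=30\ell^2q$. By (1), $\|\cdot\|_K$ is $3\ell$-Lipschitz. Gaussian concentration shows that $g/\sqrt{s_0}\in K$ except with probability $e^{-q}$. This provides the first samples, and shows that $W_{s_0}(K)$ is within a factor $1-e^{-q}$ of $(2\pi/s_0)^{n/2}$.

Halve $s$ until $sR^2\le\epsilon/4$. Jensen's inequality then gives $e^{-\epsilon/8}\le W_s(K)/\mathrm{vol}(K)\le1$.

By Theorem 1, all these densities are of type A with $S=\sqrt q\,S_0$. The mean of $|x|^2$ decreases with $s$, so it is at most $R^2$. By (F1),
$$s^2\,\mathrm{Var}(|x|^2/2)\le sR^2,\qquad C_P=O^*(\min\{1/s,R^2\}).$$
Also $R\ge c/\ell$ by (1). The block at $s$ therefore has length and cost
$$m(s)=O(1+R\sqrt s),\qquad\kappa(s)=O^*(S_0^2\min\{1/s,R^2\}).$$
For $s'\ge s$ we get $m(s)\,m(s')\,\kappa(s')=O^*(R^2S_0^2)$. Lemma 4 completes the proof. □

## 6. Smoothing of convex sets

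We now drop the smoothness assumption. Instead we assume that a query at $x$ returns $d_K(x)$.

**Theorem 6** *The volume of a near-isotropic convex body can be estimated to relative error $\epsilon$, with probability at least $3/4$, using $O^*(n^{5/2}\epsilon^{-2})$ distance queries.*

The idea is to use all degrees of smoothing. At a level where smoothing may change the volume by a factor $e^k$, about $k$ samples are needed. The walk at that level is about $k$ times cheaper than in $K$ itself, and the two effects cancel.

Fix $\ell=O^*(1)$ with $\ell\ge\max\{1,\ell(K)\}$. For $s,t>0$ define
$$U(x)=\frac{d_K(x)^2}{2t^2}+\frac{s|x|^2}2,\qquad Z(s,t)=\int e^{-U},\qquad k=1+6nt\ell.$$
By Lemma 2,
$$W_s(K)\le Z(s,t)\le2e^{4nt\ell}\,W_s(K).\tag{4}$$

**Lemma 5** *The density $e^{-U}/Z(s,t)$ is of type B with $S^2=8k/t^2+8sn$, and it has $C_P\le1/s$. Under this density,*
$$\mathrm{Var}(d_K^2/2t^2)\le4k+2,\qquad\mathrm{Var}(s|x|^2/2)\le4k+8sn.$$

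**Proof:** The bound on $C_P$ is (F1). By (4),
$$E\exp(d_K^2/4t^2)=Z(s,\sqrt2\,t)/Z(s,t)\le e^k.\tag{5}$$
Since $d_K(\sqrt2\,x)\ge d_K(x)$, a change of scale gives
$$E\exp(s|x|^2/4)=Z(s/2,t)/Z(s,t)\le2^{n/2}.\tag{6}$$
We have $|\nabla U|^2\le2d_K^2/t^4+2s^2|x|^2$. So $|\nabla U|^2/S^2$ is at most a convex combination of $d_K^2/(4kt^2)$ and $s|x|^2/(4n)$. The type B condition follows from (5), (6) and Jensen's inequality.

For the first variance put $\theta=1/t^2$. Then
$$Z=\theta\int_0^\infty u\,W_s(K_u)\,e^{-\theta u^2/2}\,du.$$
Regard the normalized integrand as the density of a random variable $u$. The function $uW_s(K_u)$ is log-concave, so this density has Poincaré constant at most $1/\theta$.

Differentiating $\log Z$ once in $\theta$ and using (5) gives
$$\theta Eu^2=2+\theta Ed_K^2\le2+4k.$$
Differentiating twice gives
$$\theta^2\,\mathrm{Var}(d_K^2/2)=\theta^2\,\mathrm{Var}(u^2/2)-1\le\theta Eu^2.$$

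For the second variance, note that the mean of $|x|^2$ over $K$ is at most $4n$. Hence $W_s(K)\ge e^{-2sn}\mathrm{vol}(K)$. By (4), the ratio in (6) is also at most $e^{k+2sn}$. Therefore $sE|x|^2\le4k+8sn$. The Poincaré inequality gives $\mathrm{Var}(s|x|^2/2)\le sE|x|^2$. □

**Proof of Theorem 6:** Let $\mu$ be uniform on $K$. By (F1) its Poincaré constant is at most $\Gamma=C\log n$. We use the following consequence [3]: if $\varphi$ is $\Gamma^{-1/2}$-Lipschitz, then
$$E_\mu e^{\varphi-E_\mu\varphi}\le3.\tag{7}$$
Applying (7) to $|x|/\sqrt\Gamma$, we can choose $R=O^*(\sqrt n)$ with $\mu(|x|>R)\le\epsilon/8$. Put $s_1=1/(R\sqrt\Gamma)$.

Start with $t=1$ and with $s$ the least power of two above $30\ell^2q$. As in Theorem 5, the first density and its normalizing constant are those of a Gaussian, up to error $e^{-q}$. Halve $s$ until $s=1$. Then halve $t$ and $s$ in turn. Stop changing $s$ once $s\le s_1$, and stop changing $t$ once $t\le1/(n\ell)$.

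Throughout, $k=O^*(nt)$. In every block that changes $s$ we have $s=O^*(t)$. By Lemma 5, each block at level $t$ has length and cost
$$m(t)=O^*(\sqrt{nt}),\qquad\kappa(t)=O^*\Big(\frac n{ts_1}\Big).$$
For $t'\ge t$ this gives
$$m(t)\,m(t')\,\kappa(t')=O^*(n^2/s_1)=O^*(n^{5/2}).$$
So Lemma 4 estimates $Z=Z(s,t)$ at the final parameters within the claimed number of queries. It also supplies $O(\epsilon^{-2})$ samples from the final density.

It remains to pass from $Z$ to the volume. Let $K^*=K\cap RB$ and $Y=\mathbf 1_{K^*}(x)\,e^{s|x|^2/2}$. Under the final density, $EY=\mathrm{vol}(K^*)/Z$.

The function $\varphi(x)=\frac s2\min\{|x|,R\}^2$ is $\Gamma^{-1/2}$-Lipschitz. By (4), $Z\le2e^4\,\mathrm{vol}(K)\,E_\mu e^{-\varphi}$. Hence (7) gives
$$\frac{EY^2}{(EY)^2}=\frac{Z\int_{K^*}e^{\varphi}}{\mathrm{vol}(K^*)^2}\le C\,E_\mu e^{-\varphi}\,E_\mu e^{\varphi}=O(1).$$
So $O(\epsilon^{-2})$ samples estimate $EY$ to relative error $\epsilon/8$ with probability $0.99$. We output the product of the estimates of $Z$ and $EY$. Since $\mathrm{vol}(K^*)\ge(1-\epsilon/8)\,\mathrm{vol}(K)$, the theorem follows. □

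## 7. Open Problems

Theorem 3 shows that the sampling exponents are right for the ball walk. We do not know whether they are right for all algorithms with a membership oracle. We also have no matching lower bound for Theorem 5.

Our numerical exponents require smoothness and near-isotropy in the same coordinates. An affine map that rounds a body can increase its curvature. Theorems 2 and 5 apply in any position in terms of $\ell$, $\Sigma$ and $R$, but we do not know how to find the best position efficiently.

In Theorem 6, the factor $\sqrt n$ beyond $n^2$ comes entirely from the bound $C_P\le1/s$. It is natural to ask whether a better path of smoothed densities gives the volume with $O^*(n^2\epsilon^{-2})$ distance queries.
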